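# The Exact Trade-off Between the Hypothesis Class and the Data Generating Class in Misspecified Batch Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batch learning with log-loss when the data come from a $K$-parameter family $\Phi$ and the learner competes with an arbitrary subset $\Theta$. Vituri and Feder argued that the min-max regret $R_N^*(\Theta,\Phi)$ is governed by the conditional capacity of $\Theta$ rather than that of $\Phi$. We determine how far this holds for Gaussian location families and for multinomials away from the boundary of the simplex. Given the capacity of $\Theta$ at sample size $M$, we find an explicit bound on the regret at sample size $N\ge M$. It holds in every dimension, and classes built from capacity achieving codes attain it as $K\to\infty$. At $N=M$, the capacity of $\Theta$ can be an arbitrarily small fraction of that of $\Phi$ while the regret is almost all of it. Four times as many samples restore control: in the Gaussian family, every $\Theta$ satisfies

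$$R^*_{4M+1}(\Theta,\Phi)\le \tfrac34\,C_{c,M}(\Theta)^{2/3}\,C_{c,M}(\Phi)^{1/3}.$$

The numbers $4$, $2/3$ and $3/4$ are all optimal. For multinomial classes that reach the boundary, no finite factor can replace $4$.

## 1 Introduction

A batch learner observes $N-1$ samples and assigns a distribution to the next one. If the source belongs to the hypothesis class $\Theta$, the min-max log-loss regret is the conditional capacity $C_{c,N}(\Theta)$ [3]. In the misspecification setting the source is only known to lie in a larger set $\Phi$. The min-max regret $R_N^*(\Theta,\Phi)$ then lies between $C_{c,N}(\Theta)$ and $C_{c,N}(\Phi)$.

Vituri and Feder [1], following the online analysis of Feder and Polyanskiy [4], proved that $R_N^*(\Theta,\Phi)\le C_{c,N}(\Theta_{\epsilon_N})+o(1)$, where $\Theta_{\epsilon_N}$ is a small divergence neighborhood of $\Theta$. From this bound and from computations on Bernoulli intervals, they concluded that $\Theta$, and not $\Phi$, determines the difficulty of the problem. Their later work [2] develops the same view. However, every term in the bound tends to zero, so the additive $o(1)$ does not control the ratio of regret to capacity.

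This paper finds the best possible bound on that relative scale. Suppose that $C_{c,M}(\Theta)$ is a fraction $x$ of $C_{c,M}(\Phi)$, and that $N=\gamma^2M$. We show that the largest possible value of $R_N^*(\Theta,\Phi)/C_{c,N}(\Phi)$, over all dimensions and classes, is asymptotically an explicit function $F(x,\gamma)$. Three special cases are

$$F(x,1)=1,\qquad F(0,\gamma)=(2-\gamma)_+^2,\qquad F(x,2)\sim3x^{2/3}\quad(x\to0).$$

The first says that, at equal sample sizes, a small value of $x$ gives no improvement on the trivial bound $C_{c,N}(\Phi)$. This happens even for one fixed class of multinomials, at infinitely many $N$. The second locates a threshold at $N=4M$. The third shows that $\Phi$ still enters with exponent $1/3$ there.

Gaps between misspecified regret and well-specified risk have been found before. Rakhlin, Sridharan and Tsybakov [5] separated their rates for massive nonparametric regression classes. An infinite-dimensional example in [4] separates the online capacities of $\Theta$ and $\Theta_\epsilon$. In the other direction, Mourtada and Gaïffas [6] showed that misspecification costs at most about a factor of two for some standard parametric models. To our knowledge, no sharp comparison valid for all subsets of a parametric family was known.

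Our upper bound uses the dimensional transport inequalities of Erbar, Kuwada and Sturm [7]. One of them, with a Gaussian comparison measure, was recently related to integrals of the minimum mean square error (MMSE) in [8]. Our examples use the known fact that a capacity achieving code has the MMSE of a Gaussian input below its decoding threshold [9], [10]. They are related to the superposition codes that Bustin and Shamai [10] showed to be extremal under MMSE constraints. The passage to multinomials is a localization argument in the manner of Le Cam [11].

Section 2 states the problem and the results we quote. Section 3 derives the trade-off for the Gaussian family. Section 4 extends it to multinomials and treats the boundary. Section 5 concludes.

## 2 Problem Statement

### 2.1 Regret and capacity under misspecification

Samples are i.i.d., logarithms are natural, and hypothesis classes are nonempty. Let $D(P_\phi\|\Theta)=\inf_{\theta\in\Theta}D(P_\phi\|P_\theta)$. For $\Psi\subseteq\Phi$ define

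$$R_N^*(\Theta,\Psi)=\inf_Q\sup_{\phi\in\Psi}\Big\{E_\phi D\big(P_\phi\|Q(\cdot|Y^{N-1})\big)-D(P_\phi\|\Theta)\Big\},\qquad C_{c,N}(\Theta)=R_N^*(\Theta,\Theta).$$

Sources with $D(P_\phi\|\Theta)=\infty$, which occur only in Section 4.3, are omitted from the supremum. Averaging over a finitely supported prior on $\Psi$ gives the easy half of [1, Theorem 1]:

$$R_N^*(\Theta,\Psi)\ge I(\phi;Y_N|Y^{N-1})-E\,D(P_\phi\|\Theta).\tag{1}$$

We consider two families. In the *Gaussian family*, $\Phi=\mathbb R^K$ and $P_\phi=\mathcal N(\phi,I_K)$. In the *multinomial family*, $\Phi$ consists of all distributions on $K+1$ letters. In both, $C_{c,N}(\Phi)=(1+o(1))K/(2N)$ for fixed $K$, by Lemma 2 below and by [12] respectively.

### 2.2 Basic definitions

We normalize by the dimension, and write $|u|^2=\frac1K\sum_iu_i^2$. The closed ball $B_L$ about the origin and the distance $d(u,T)$ refer to this norm. The vectors $Z,Z'$ are standard Gaussian, independent of each other and of everything else. For a random vector $X$, put

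$$X_\sigma=X+\sigma Z,\qquad m_\sigma(X)=E\big|X-E[X|X_\sigma]\big|^2 .$$

The MMSE $m_\sigma$ is nondecreasing in $\sigma$. If $X$ has a density, let $\mathsf e(X)=\exp(h(X)/K)$, where $h$ is differential entropy, and let $j(X)$ be $1/K$ times the trace of its Fisher information matrix. Let $w(X,X')$ be the minimum of $E|X-X'|^2$ over all couplings.

The squared error counterpart of the regret is

$$V_\sigma(T,S)=\inf_\delta\sup_{u\in S}\Big\{E|\delta(u+\sigma Z)-u|^2-d(u,T)^2\Big\},\qquad T,S\subseteq\mathbb R^K .$$

It is translation invariant and satisfies $V_{\lambda\sigma}(\lambda T,\lambda S)=\lambda^2V_\sigma(T,S)$.

### 2.3 Known results

Let $X,U$ be square integrable and $0<\eta\le\sigma$. We use the I-MMSE formula [13], Brown's identity [14], and de Bruijn's identity and Stam's inequality [15]:

$$I(X;X_\sigma)=\frac K2\int_0^{1/\sigma^2}m_{1/\sqrt\tau}(X)\,d\tau,\qquad m_\sigma(X)=\sigma^2-\sigma^4j(X_\sigma),\tag{2}$$

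$$\frac{d}{d\eta}\log\mathsf e(X_\eta)=\eta\,j(X_\eta),\qquad \frac1{j(X_\sigma)}\ge\frac1{j(X_\eta)}+\sigma^2-\eta^2.\tag{3}$$

We also use two results of [7], for Euclidean space with curvature $0$ and dimension $K$. The first is the evolution variational inequality [7, Theorem 2], at time $\eta^2/2$. The locally Lipschitz function $\eta\mapsto w(X_\eta,U_1)$ satisfies, almost everywhere,

$$\frac d{d\eta}w(X_\eta,U_1)\le2\eta\Big(1-\frac{\mathsf e(U_1)}{\mathsf e(X_\eta)}\Big).\tag{4}$$

The second is the dimensional HWI inequality [7, Section 3.4]:

$$\frac{\mathsf e(X_\eta)}{\mathsf e(U_1)}\le1+\sqrt{j(U_1)\,w(X_\eta,U_1)}.\tag{5}$$

## 3 Gaussian Batch Learning Analysis

### 3.1 Reduction to Squared Error

The first two lemmas are standard in substance.

**Lemma 1.** *Every square integrable $U$ with values in $S$ satisfies $V_\sigma(T,S)\ge m_\sigma(U)-E\,d(U,T)^2$. The supremum of the right side over finitely valued $U$ equals $V_\sigma(T,S)$.*

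*Proof.* The inequality follows by averaging over $U$. Let $\nu$ exceed the supremum, and fix $u_0\in S$. For $u\in S$, let $\mathcal A_u$ be the set of estimators in $L^2(\mathcal N(u_0,\sigma^2I_K);\mathbb R^K)$ with regret at most $\nu$ at $u$. These sets are convex, and they are closed by Fatou's lemma. The set $\mathcal A_{u_0}$ is bounded, hence weakly compact. By the minimax theorem for a finite parameter set, any finitely many of them meet inside $\mathcal A_{u_0}$. Hence all of them meet. ∎

**Lemma 2.** *In the Gaussian family, for $N\ge2$,*

$$\tfrac K2V_{1/\sqrt N}(\Theta,\Psi)\le R_N^*(\Theta,\Psi)\le\tfrac K2V_{1/\sqrt{N-1}}(\Theta,\Psi).$$

*In particular, $\frac K{2N}\le C_{c,N}(\Phi)\le\frac K{2(N-1)}$.*

*Proof.* Here $D(P_\phi\|P_\theta)=\frac K2|\phi-\theta|^2$. For the upper bound, predict with $P_{\delta(\bar Y)}$, where $\bar Y$ is the training mean. For the lower bound, sufficiency of the mean and (2) give

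$$I(U;Y_N|Y^{N-1})=\frac K2\int_{N-1}^Nm_{1/\sqrt\tau}(U)\,d\tau\ge\frac K2m_{1/\sqrt N}(U).$$

Now apply (1) and Lemma 1. The last claim follows from $V_\sigma(\mathbb R^K,\mathbb R^K)=\sigma^2$. ∎

### 3.2 The Trade-off Function

For $x\in[0,1)$, $\gamma\ge1$ and $s\ge0$, put

$$b=\frac\gamma{\sqrt{1-x}},\qquad\rho=b\sqrt x,\qquad a=\sqrt{1+s^2},$$

so that $b^2=\rho^2+\gamma^2$. Define

$$F(x,\gamma)=\sup_{s\ge0,\ v\ge1}f(s,v),\qquad f(s,v)=1-\frac1{a^2v}-(b-a)^2(v-1)-(s-\rho)^2.\tag{6}$$

Note that $0\le f(\rho,1)\le F\le1$. Our examples will achieve $f$, while our upper bound will produce

$$G(\beta,s)=1+(\beta-a)^2-2\Big(\frac\beta a-1\Big)_+-(s-\rho)^2,\qquad\beta\in J=\big[\sqrt{1+\rho^2},\,b\big].$$

The next lemma shows that the two meet.

**Lemma 3.** *The function $F$ is continuous and equals $\min_{\beta\in J}\max_{s\ge0}G(\beta,s)$. With $z=x^{1/3}$ and $\omega=\sqrt{1+z+z^2}$,*

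$$F(x,\gamma)=\begin{cases}1-\big(\sqrt{b^2-1}-\rho\big)^2,&1\le\gamma\le\omega,\\[3pt] 4+\gamma^2-2\gamma(2+z)/\omega,&\omega\le\gamma\le(2-z)\omega,\\[3pt] \max_{s\ge0}\Big\{\dfrac{s^2}{1+s^2}-(s-\rho)^2\Big\},&\gamma\ge(2-z)\omega.\end{cases}\tag{7}$$

*The middle expression is an upper bound on $F$ for all $\gamma\ge\omega$.*

*Proof.* First, $f(s,v)\le G(\beta,s)$ for all $\beta\in J$. If $a\ge\beta$, then $1-(s-\rho)^2$ lies between the two sides. If $a<\beta$, replace $b$ by $\beta$ in $(b-a)^2$, which can only increase $f$, and use

$$\frac1{a^2v}+(\beta-a)^2v\ge\frac{2(\beta-a)}a .$$

Next, $\partial_sG=2\rho-2\beta(s/a)^3$ where $a<\beta$. Where $a>\beta$, we have $\partial_sG=2\rho-2\beta s/a<0$, because $\beta s/a>\sqrt{\beta^2-1}\ge\rho$. So the maximizer $s_\beta$ corresponds to

$$a_\beta=\min\Big\{\beta,\ \big(1-(\rho/\beta)^{2/3}\big)^{-1/2}\Big\}.$$

This is continuous in $(\beta,\rho)$, and $a_\beta=\beta$ at the left end of $J$.

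If $a_b(b-a_b)\le1$, take $v=1/(a_b(b-a_b))$, or let $v\to\infty$ when $a_b=b$. This gives $f(s_b,v)=G(b,s_b)$. Otherwise some $\beta\in J$ satisfies $a_\beta(\beta-a_\beta)=1$, and then $f(s_\beta,1)=G(\beta,s_\beta)$. This proves the min-max formula, and with it continuity. In the second case it also gives $F=\max_sf(s,1)$.

It remains to evaluate the first case. We have $b=\gamma/(\omega\sqrt{1-z})$. If $\gamma\le\omega$, then $a_b=b$, which gives the first line of (7). If $\gamma\ge\omega$, then $a_b=(1-z)^{-1/2}$, $s_b=a_b\sqrt z$ and $\rho=bz^{3/2}$, so

$$G(b,s_b)=4+\gamma^2-2a_bb\,(2-z-z^2)=4+\gamma^2-2\gamma(2+z)/\omega.$$

In this range, $a_b(b-a_b)\le1$ is equivalent to $\gamma\le(2-z)\omega$. ∎

### 3.3 Bounding the Min-Max Regret

The key step compares the MMSE of two different priors at two different noise levels.

**Lemma 4.** *Let $U,X$ be jointly distributed and finitely valued, with $m_\gamma(X)\le\gamma^2x$. Then*

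$$m_1(U)\le E|U-X|^2+F(x,\gamma).$$

*Consequently, $V_\gamma(T,T)\le\gamma^2x$ implies $V_1(T,\mathbb R^K)\le F(x,\gamma)$.*

*Proof.* By continuity we may assume $x>0$. Put $\Delta=E|U-X|^2$ and $b_\eta=\sqrt{\rho^2+\eta^2}$.

By (2), the assumption says that $j(X_\gamma)\ge1/b^2$. Stam's inequality then gives $j(X_\eta)\ge1/b_\eta^2$ for $0<\eta\le\gamma$. By de Bruijn's identity, $\mathsf e(X_\eta)/b_\eta$ is nondecreasing on $(0,\gamma]$.

Fix $\beta\in J$ and write $\beta=b_g$ with $g\in[1,\gamma]$. Define $\alpha=\beta\,\mathsf e(U_1)/\mathsf e(X_g)$. The monotonicity just proved yields

$$\frac{\mathsf e(U_1)}{\mathsf e(X_\eta)}\ge\frac\alpha{b_\eta},\qquad0<\eta\le g.$$

Using the same noise vector in $X_\eta$ and $U_1$ shows that $w(X_\eta,U_1)\le\Delta+(1-\eta)^2$. Integrating (4) from $\eta$ to $g$, we obtain

$$w(X_g,U_1)\le\Delta+(1-\eta)^2+g^2-\eta^2-2\alpha(\beta-b_\eta).$$

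On the other hand, (5) and the inequality of arithmetic and geometric means give

$$j(U_1)+w(X_g,U_1)\ge2\Big(\frac\beta\alpha-1\Big)_+.$$

Since $m_1(U)=1-j(U_1)$, every $\eta\in(0,g]$ satisfies

$$m_1(U)-\Delta\le2+g^2-2\eta-2\alpha(\beta-b_\eta)-2\Big(\frac\beta\alpha-1\Big)_+.\tag{8}$$

Suppose that $\alpha\ge\beta/g$. Take $s=\sqrt{\alpha^2-1}\ge\rho/g$ and $\eta=\rho/s$. Then $b_\eta=\rho\alpha/s$ and $\alpha b_\eta-\eta=s\rho$. The right side of (8) becomes

$$2+g^2-2\alpha\beta+2s\rho-2(\beta/\alpha-1)_+=G(\beta,s).$$

If instead $\alpha<\beta/g$, take $\eta=g$. The right side of (8) is then nondecreasing in $\alpha$. It is therefore at most its value at $\alpha=\beta/g$, which is $G(\beta,\rho/g)$.

In both cases $m_1(U)-\Delta\le\max_sG(\beta,s)$. Minimizing over $\beta$ and using Lemma 3 proves the first claim.

For the second, let $U$ be finitely valued and let $X\in T$ be an almost nearest point to $U$. Then $m_\gamma(X)\le V_\gamma(T,T)$, so the first claim applies. Lemma 1 completes the proof. ∎

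Our first main result follows. It is non-asymptotic and assumes no regularity of $\Theta$.

**Theorem 1.** *In the Gaussian family, let $K\ge1$, $N>M\ge2$ and $x\in[0,1)$. If $C_{c,M}(\Theta)\le x\frac K{2M}$, then*

$$R_N^*(\Theta,\Phi)\le\frac K{2(N-1)}\,F\Big(x,\sqrt{\tfrac{N-1}M}\Big).$$

*Proof.* Let $T=\sqrt{N-1}\,\Theta$ and $\gamma^2=(N-1)/M$. Lemma 2 and scaling give $V_\gamma(T,T)\le\gamma^2x$ and $R_N^*(\Theta,\Phi)\le\frac K{2(N-1)}V_1(T,\mathbb R^K)$. Apply Lemma 4. ∎

### 3.4 Classes That Attain the Bound

The extremal class is a channel code with a Gaussian cloud around each codeword. A well-specified learner decodes the codeword and pays only for the cloud. A misspecified source rescales the code until it can no longer be decoded.

**Lemma 5.** *Given $x\in[0,1)$, $\gamma\ge1$ and $\varepsilon>0$, for all large $K$ there is a finite $T\subset\mathbb R^K$ with*

$$V_\gamma(T,T)\le\gamma^2x+\varepsilon,\qquad V_1(T,\mathbb R^K)\ge F(x,\gamma)-\varepsilon.$$

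*Proof.* Fix $s\ge0$ and $v>1$ with $f(s,v)>F(x,\gamma)-\varepsilon$, and put $r^2=b^2(v-1)$. In this proof, $o(1)$ refers to $K\to\infty$.

*The class.* Consider the channel $c\mapsto c+bZ$. By the Gaussian channel coding theorem [16], there are codes in $B_r$ with rate tending to $\frac12\log v$, and decoders $\hat c$ with average error probability $o(1)$. Let $\Gamma$ be a uniform codeword. Call a pair $(c,\zeta)$ of a codeword and a vector *good* if

$$|\zeta|^2\le1+\kappa\qquad\text{and}\qquad\Pr\{\hat c(c+\rho\zeta+\gamma Z)\ne c\}\le\kappa.$$

The vector $\rho Z'+\gamma Z$ has the law of $bZ$. So if $\kappa\to0$ slowly enough, Markov's and Chebyshev's inequalities show that $(\Gamma,Z')$ is good with probability $1-o(1)$.

The set $\{c+\rho\zeta:(c,\zeta)\text{ good}\}$ lies in a ball $B_L$ with $L$ independent of $K$. Let $T$ be a finite $\kappa$-net contained in this set.

*The well-specified risk.* Let $\delta(y)$ be the projection of $\hat c(y)+x(y-\hat c(y))$ onto $B_L$. At a point $c+\rho\zeta$ of $T$, correct decoding leaves the error $x\gamma Z-(1-x)\rho\zeta$ before projection. Since $(1-x)\rho^2=x\gamma^2$, the risk is at most

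$$x^2\gamma^2+(1-x)^2\rho^2(1+\kappa)+4L^2\kappa=\gamma^2x+o(1).$$

*The regret.* Fix $0<t<a/b$ and let $U=t\Gamma+sZ'$. On the good event, $d(U,T)\le|U-\Gamma-\rho Z'|+\kappa$. In any case $d(U,T)\le|U|+L$, which has a bounded fourth moment. Hence

$$E\,d(U,T)^2\le(1-t)^2r^2+(s-\rho)^2+o(1).\tag{9}$$

Linear estimation gives $m_{1/\sqrt\tau}(\Gamma)\le r^2/(1+\tau r^2)$. The right side integrates to $\log v$ over $0\le\tau\le1/b^2$. By Fano's inequality and (2), the left side integrates to at least $\log v-o(1)$. So their difference tends to zero in $L^1$. The left side is monotone in $\tau$ and the right side is continuous, so the difference also tends to zero at each $\tau\in(0,1/b^2)$.

Take $\sigma=a/t>b$. Brown's identity gives $j(\Gamma_\sigma)\to1/(r^2+\sigma^2)$. Since $U_1$ has the law of $t\Gamma_\sigma$,

$$m_1(U)=1-j(U_1)\to1-\frac1{t^2r^2+a^2}.\tag{10}$$

By Lemma 1, (9) and (10),

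$$\liminf_{K\to\infty}V_1(T,\mathbb R^K)\ge1-\frac1{t^2r^2+a^2}-(1-t)^2r^2-(s-\rho)^2.$$

As $t\uparrow a/b$, the right side tends to $f(s,v)$. ∎

**Theorem 2.** *Let $x\in[0,1)$, $\gamma\ge1$ and $\varepsilon>0$, and let $M=M_N$ satisfy $N/M\to\gamma^2$. For every sufficiently large $K$, the Gaussian family contains finite classes $\Theta_N$ such that, for all large $N$,*

$$C_{c,M}(\Theta_N)\le(x+\varepsilon)\,C_{c,M}(\Phi),\qquad R_N^*(\Theta_N,\Phi)\ge\big(F(x,\gamma)-\varepsilon\big)\,C_{c,N}(\Phi).\tag{11}$$

*Proof.* Apply Lemma 5 with a smaller $\varepsilon$, and with $\gamma$ replaced by a slightly larger $\sigma$. By continuity of $F$, we get a finite $T$ with

$$V_\sigma(T,T)<\gamma^2(x+\varepsilon),\qquad V_1(T,\mathbb R^K)>F(x,\gamma)-\varepsilon.\tag{12}$$

Take $\Theta_N=T/\sqrt N$ and use Lemma 2, noting that $N/(M-1)\le\sigma^2$ for large $N$. ∎

The case $x=0$, $\gamma=1$ shows why closeness to $\Theta$ is not enough. Take $s=0$, $v$ large and $t$ just below $1$. The penalty (9) is negligible, so the prior sits very near $\Theta$, in agreement with [1]. Yet this slight shrinkage carries the code across its decoding threshold, and the normalized MMSE jumps from almost $0$ to almost $1$.

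### 3.5 Consequences and Numerical Values

**Corollary 1.** *In the Gaussian family, for every $K\ge1$, $M\ge2$ and $\Theta$,*

$$R^*_{4M+1}(\Theta,\Phi)\le\tfrac34\,C_{c,M}(\Theta)^{2/3}\,C_{c,M}(\Phi)^{1/3}.\tag{13}$$

*Conversely, suppose that a bound*

$$R_N^*(\Theta,\Phi)\le A\,C_{c,M}(\Theta)^\lambda\,C_{c,M}(\Phi)^{1-\lambda},\qquad A,\lambda>0,$$

*holds for all $K$ and $\Theta$ along a sequence with $N\to\infty$ and $N/M\to\gamma^2\ge1$. Then $\gamma^2\ge4$ and $\lambda\le2/3$. If both are equalities, then $A\ge3/4$.*

*Proof.* Since $1\le\omega<2$ and $4\omega^2-(2+z)^2=3z^2$, Lemma 3 gives

$$F(x,2)\le8-\frac{4(2+z)}\omega=\frac{12z^2}{\omega(2\omega+2+z)}\le3x^{2/3}.$$

Put $x=2MC_{c,M}(\Theta)/K$. If $x<1$, then (13) follows from Theorem 1 and $K/(2M)\le C_{c,M}(\Phi)$. If $x\ge1$, it follows from $R^*_{4M+1}(\Theta,\Phi)\le K/(8M)$.

For the converse, Theorem 2 forces $F(x,\gamma)\le A\gamma^2x^\lambda$ for all $x$. By (7), $F(0,\gamma)=(2-\gamma)_+^2$, so $\gamma\ge2$. Moreover $f(s,1)\ge2s\rho-s^4-\rho^2$. Taking $s^3=\rho/2$ gives

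$$F(x,\gamma)\ge(3-o(1))\,(\gamma^2x/4)^{2/3}\qquad(x\to0),$$

which proves the other two claims. ∎

Table 1 lists some values of (7).

| $x$ | $N=M$ | $N=2M$ | $N=3M$ | $N=4M$ |
|---|---|---|---|---|
| $0$ | 1 | 0.343 | 0.072 | 0 |
| $0.001$ | 1 | 0.362 | 0.095 | 0.027 |
| $0.027$ | 1 | 0.482 | 0.242 | 0.197 |

*Table 1: The limiting worst-case value of $R_N^*(\Theta,\Phi)/C_{c,N}(\Phi)$ when $C_{c,M}(\Theta)/C_{c,M}(\Phi)\to x$.*

## 4 Multinomial Batch Learning Extension

We now turn to the family studied in [1]. We identify a distribution with its first $K$ probabilities. In Sections 4.1 and 4.2, $K$ is fixed and $o(1)$ refers to $N\to\infty$, possibly along a subsequence.

### 4.1 Localization

Let $\Omega_0$ be a compact subset of the interior of the simplex, and let $\Omega$ be a compact neighborhood of $\Omega_0$ in that interior. For $p\in\Omega$ with Fisher information matrix $\mathcal I_p$, put

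$$A_p\phi=\sqrt N\,\mathcal I_p^{1/2}(\phi-p),\qquad\ell(\phi,\phi')=\frac{2N}KD(P_\phi\|P_{\phi'}).$$

Write $u=A_p\phi$ and $u'=A_p\phi'$. Taylor's formula gives

$$\ell(\phi,\phi')=|u-u'|^2+o(1),\tag{14}$$

uniformly for $p\in\Omega$ and bounded $u,u'$. By convexity, $\ell(\phi,\cdot)$ is nondecreasing along rays from $\phi$. Therefore, uniformly for $p\in\Omega$, $u\in B_L$ and all $\phi'\in\Phi$,

$$\ell(\phi,\phi')\ge\min\{|u-u'|^2,4L^2\}-o(1).\tag{15}$$

**Lemma 6.** *Fix $L$, let $N/n\to\sigma^2\in(0,\infty)$, and consider predictors that use $n$ training samples. The following hold with $o(1)$ uniform in $p\in\Omega$, in $u=A_p\phi\in B_L$, and in the given rule.*

*(a) For every estimator $\delta$, some predictor $Q$ with values in $A_p^{-1}B_L$ satisfies $E_\phi\ell(\phi,Q)\le E|\delta(u+\sigma Z)-u|^2+o(1)$.*

*(b) For every predictor $Q$, some estimator $\delta$ satisfies $E|\delta(u+\sigma Z)-u|^2\le E_\phi\ell(\phi,Q)+o(1)$.*

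*Proof.* Let $\hat p$ be the empirical distribution, let $\xi$ be independent and uniform on $(-\frac12,\frac12)^K$, and set $W=A_p(\hat p+\xi/n)$. Rounding recovers $\hat p$ from $W$. By the multinomial local limit theorem and Scheffé's lemma, the law of $W$ is within $o(1)$ of $\mathcal N(u,\sigma^2I_K)$ in total variation, uniformly in $p$ and $u$.

For (a), project $\delta$ onto $B_L$, predict with $A_p^{-1}\delta(W)$, and use (14). The loss is bounded, so changing the law of $W$ costs $o(1)$. Averaging the prediction over $\xi$ removes the randomization without increasing the loss.

For (b), average $Q$ over the orderings of the sample. This does not increase its risk, and it makes $Q$ a function of $W$. Let $\delta$ be the projection of $A_pQ$ onto $B_L$, and set $\delta=0$ outside the range of $W$. Then $|\delta(W)-u|^2\le\ell(\phi,Q)+o(1)$ by (15). The squared error is bounded, so the total variation estimate applies again. ∎

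The next lemma combines local bounds into a global one. We set $V_\sigma(T,\emptyset)=-\infty$.

**Lemma 7.** *Let $\Theta_N\subseteq\Omega_0$ and $\Psi_N\subseteq\Phi$. Let $N/n\to\sigma_0^2$, $\sigma>\sigma_0>0$ and $\nu\ge0$. Suppose that, for every $L$,*

$$\limsup_N\ \sup_{p\in\Omega}V_\sigma\big(A_p\Theta_N,\ A_p\Psi_N\cap B_L\big)\le\nu.$$

*Then $\limsup_N\frac{2N}KR_n^*(\Theta_N,\Psi_N)\le\nu$.*

*Proof.* Split the training sample into a second part of size $\lfloor N/\sigma^2\rfloor$ and a first part, whose size $n_1$ is also of order $N$. Let $p$ be the add-one estimate from the first part. It satisfies the standard bounds

$$E_\phi D(P_\phi\|P_p)\le\frac K{n_1+1},\qquad D(P_\phi\|P_p)\le\log(n_1+K+1),\qquad E_\phi|p-\phi|^4=O(N^{-2}).$$

If $p\notin\Omega$, predict with $p$. If $p\in\Omega$, take an estimator within $o(1)$ of optimal for the local problem in the hypothesis, and apply Lemma 6(a) to the second part. In this case the predicted probabilities are bounded away from zero. Bounding $D$ by the $\chi^2$ divergence, we have for all $\phi$ and large $N$

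$$\ell(\phi,Q)\le c_1\big(L^2+|A_p\phi|^2\big),\qquad E_\phi\big[|A_p\phi|^4;\,p\in\Omega\big]\le c_2,\tag{16}$$

with $c_1,c_2$ independent of $L$, $N$ and $\phi$.

Choose $\kappa>0$ so that the $2\kappa$-neighborhood of $\Omega_0$ lies in $\Omega$. If $d(\phi,\Omega_0)>\kappa$, Pinsker's inequality bounds $D(P_\phi\|\Theta_N)$ below by a positive constant. The expected divergence of our predictor is $O(1/N)$, so its regret is negative for large $N$.

If $d(\phi,\Omega_0)\le\kappa$, we split the regret, multiplied by $2N/K$, over three events.

- The event $p\notin\Omega$ has exponentially small probability, so it contributes $o(1)$.
- The event $p\in\Omega$, $|A_p\phi|>L$ contributes at most $2c_1c_2/L^2$, by (16).
- On the remaining event, put $d=d(A_p\phi,A_p\Theta_N)$. The conditional risk is at most $\min\{d^2+\nu,4L^2\}+o(1)$. By (15), the loss of the best hypothesis is at least $\min\{d^2,4L^2\}-o(1)$. So this event contributes at most $\nu+o(1)$.

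Let $N\to\infty$ and then $L\to\infty$. ∎

### 4.2 The Trade-off for Interior Classes

**Theorem 3.** *Consider the multinomial family. Let $x\in[0,1)$ and $N/M\to\gamma^2\ge1$.*

*(a) For every $K$ and all classes $\Theta_N$ in a fixed compact subset of the interior,*

$$\limsup_N\frac{C_{c,M}(\Theta_N)}{C_{c,M}(\Phi)}\le x\quad\Longrightarrow\quad\limsup_N\frac{R_N^*(\Theta_N,\Phi)}{C_{c,N}(\Phi)}\le F(x,\gamma).$$

*(b) For every $\varepsilon>0$ and all sufficiently large $K$, there are finite classes of this kind that satisfy (11) for all large $N$. There is also one countable compact class $\Theta$ in the interior, independent of $N$, that satisfies (11) for infinitely many $N$.*

*Proof.* (a) Since $F(x,1)=1$, we may assume $\gamma>1$. Fix $\sigma\in(1,\gamma)$, $x'\in(x,1)$ and $L$. For $p\in\Omega$, let $T=A_p\Theta_N$.

If $T$ misses $B_{2L}$, the estimator $\delta=0$ shows that $V_\sigma(T,B_L)\le0$. Otherwise $d(u,T)=d(u,T')$ on $B_L$, where $T'=T\cap B_{4L}$. By Lemma 6(b) with radius $4L$, uniformly in $p$ and for large $N$,

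$$V_\gamma(T',T')\le\frac{2N}KC_{c,M}(\Theta_N)+o(1)\le\gamma^2x'.$$

Lemma 4, applied to $T'/\sigma$, then gives $V_\sigma(T,B_L)\le\sigma^2F(x',\gamma/\sigma)$. By Lemma 7 with $n=N$, this number bounds $\limsup_N\frac{2N}KR_N^*(\Theta_N,\Phi)$. Let $\sigma\downarrow1$ and $x'\downarrow x$.

(b) Take $\sigma>\gamma$ and $T$ as in (12), translated so that $0\in T$. Let $p_0$ be the uniform distribution and, for large $N$, let $\Theta_N=A_{p_0}^{-1}T$. Lemma 6(a) and $V_\gamma(T,T)\le V_\sigma(T,T)$ give the first inequality of (11).

By Lemma 1, $V_1(T,S)>F(x,\gamma)-\varepsilon$ for some finite $S$. Lemma 6(b) and (14) give $\frac{2N}KR_N^*(\Theta_N,\Phi)\ge V_1(T,S)-o(1)$, which proves the second inequality.

For the fixed class, let $\Theta=\bigcup_i\Theta_{N_i}$. Choose $N_i\ge iN_{i-1}$ so large that distinct points of $\bigcup_{k<i}\Theta_{N_k}$ are at least $i/\sqrt{N_i}$ apart. Every $\Theta_{N_i}$ contains $p_0$, and these sets shrink to $p_0$. So $\Theta$ is countable and compact. Enlarging the hypothesis class cannot decrease the regret, so the second inequality of (11) holds for $\Theta$ at $N=N_i$.

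To bound the capacity, let $N=N_i\to\infty$. The set $A_{p_0}\Theta$ has two parts. One is a central cluster within $o(1)$ of $T$. The other consists of points whose distances from the cluster and from each other tend to infinity.

Fix $L$ and $p\in\Omega$. If $A_p\Theta\cap B_L$ has at most one point, it can be estimated without error. Otherwise, for large $i$, it comes from the central cluster. Then $p=p_0+O(N^{-1/2})$, so the set lies within $o(1)$ of a translate of $T$. Estimators for $T$ may be taken with values in its convex hull, and their risk functions are then equicontinuous near $T$. Thus the hypothesis of Lemma 7 holds with $\Psi_N=\Theta$, $n=M$ and $\nu=V_\sigma(T,T)<\gamma^2(x+\varepsilon)$. This gives the first inequality of (11) for large $i$. ∎

Hence (13) holds for interior multinomial classes up to an additive $o(1/M)$, with the same optimal constants.

The case $x=0$, $\gamma=1$ bears directly on [1]. For every $\varepsilon>0$ there are an alphabet and a fixed compact class $\Theta$ such that, for infinitely many $N$,

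$$C_{c,N}(\Theta)\le\varepsilon\,C_{c,N}(\Phi)\qquad\text{and}\qquad R_N^*(\Theta,\Phi)\ge(1-\varepsilon)\,C_{c,N}(\Phi).$$

This is consistent with [1, Theorem 2] as stated. It shows that the theorem cannot be strengthened to $R_N^*(\Theta,\Phi)\le A\,C_{c,N}(\Theta)$ for any universal constant $A$.

### 4.3 Classes at the Boundary

The restriction to the interior in Theorem 3(a) cannot be removed.

**Theorem 4.** *Let $N/M\to\gamma^2\ge1$. There is an integer $q=q(\gamma)$ with the following property. For every $\varepsilon>0$ there are $K$ and finite multinomial classes $\Theta_N$ such that, for all large $N$,*

$$C_{c,M}(\Theta_N)\le\varepsilon\,C_{c,M}(\Phi),\qquad R_N^*(\Theta_N,\Phi)\ge C_{c,N}(\Phi)/q.$$

*Proof.* Choose $q$ with $\log q\ge20(\gamma^2+2)$, and let $0<\kappa\le1/10$. The $q$-ary erasure channel with erasure probability $1/e$ has capacity above $\frac12\log q$. So for large even $k$ it has a code in $[q]^k$ of size $q^{k/2}$ with maximal error probability below $\kappa$ [16].

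Use the alphabet $\{0\}\cup([k]\times[q])$, so that $K=kq$. For a codeword $c$, let $P_{c,\lambda}$ give mass $\lambda$ to each letter $(i,c_i)$ and the rest to $0$. Let $\bar P_\lambda$ give mass $\lambda/q$ to every nonzero letter and the rest to $0$.

If $n\to\infty$ and $n\lambda\to1$, the letters seen in $n$ samples from $P_{c,\lambda}$ converge in law to the output of the erasure channel. The codeword can then be decoded with error probability below $\kappa$.

Let $\Theta_N=\{P_{c,1/M}:c\text{ a codeword}\}$. The predictor $(1-\kappa)P_{\hat c,1/M}+\kappa\bar P_{1/M}$ has risk at most

$$\frac kM\Big(\log\frac1{1-\kappa}+\kappa\log\frac q\kappa\Big).$$

For small $\kappa$ this proves the first claim.

Now draw the data from $P_{\Gamma,\lambda}$, where $\Gamma$ is a uniform codeword and $\lambda=1/(4N)$. Then

$$I(\Gamma;Y^N)\le N\,D(P_{c,\lambda}\|\bar P_\lambda)=\tfrac14k\log q,\qquad I(\Gamma;Y^{4N})\ge\tfrac25k\log q,$$

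where the second bound is Fano's inequality. By stationarity, $I(\Gamma;Y_n|Y^{n-1})$ is nonincreasing in $n$. Therefore $I(\Gamma;Y_N|Y^{N-1})\ge k\log q/(20N)$.

Finally, $D(P_{c,\lambda}\|P_{c,1/M})\le-\log(1-k/M)$. By (1),

$$R_N^*(\Theta_N,\Phi)\ge\frac kN\Big(\frac{\log q}{20}-\gamma^2-o(1)\Big)\ge\frac K{qN}$$

for large $N$, which proves the second claim. ∎

## 5 Conclusions and Future Research Directions

We determined the worst-case relation between the misspecified batch regret and the conditional capacities of $\Theta$ and $\Phi$, for Gaussian location families and for interior multinomial classes. Uniformly in the dimension, a class whose capacity is negligible relative to that of $\Phi$ is guaranteed a negligible relative regret exactly when the sample is at least four times larger. Even then, the capacity of $\Phi$ enters with exponent $1/3$. At the boundary of the simplex, no constant factor gives this guarantee.

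Three questions remain open. Our bound holds for each $K$, but we prove it sharp only as $K\to\infty$, so the optimal function for a given $K$ is unknown. The code-based classes are far from convex, and convex classes may obey a better trade-off when $N<4M$. Finally, the predictor behind Theorem 1 comes from a minimax argument, and an explicit predictor attaining (13) would be of interest.
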